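# On the Time–Space Complexity of Self-Attention

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known quadratic lower bounds for approximating self-attention on general machines are conditional, and the hypothesis they started from, SETH, has been refuted. We determine, with no unproved assumption, how accurately self-attention can be computed on random inputs with $T$ input reads and $S$ bits of working memory. For $n$ tokens of dimension $d$, tiling as in FlashAttention achieves vanishing error once $TS\approx n^2d^2$. Below this threshold, no algorithm beats a polynomial truncation of the attention kernel: the degree-$\ell$ part of the output can be recovered only if $\binom d\ell\lesssim\min\{S,\,TS/(nd^2)\}$. The bounds hold for adaptive randomized algorithms. They are tight up to $n^{o(1)}$ in the resources and up to $o(1)$ in the relative error. In particular, for every $d=\omega(\log n)$ up to $n$, there are temperatures at which no algorithm below the threshold does asymptotically better than printing zeros.

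## 1 Introduction

**Motivation.** A self-attention layer [1] compares each of $n$ queries with each of $n$ keys, and a large literature tries to avoid this cost by approximation. Duman Keles, Wijewardena and Hegde [2] asked which computational tradeoffs are possible. They proved quadratic lower bounds under the Strong Exponential Time Hypothesis (SETH), and they showed that a degree-$p$ polynomial kernel can be evaluated with about $d^p$ features. They left open the average case, randomized algorithms, and the range between polynomial and exponential kernels.

SETH was refuted in October 2026 [3, 4, 5]. The reductions of [2] remain valid under the Orthogonal Vectors Hypothesis, but that hypothesis has lost its main support. This motivates bounds that assume nothing. We obtain them by accounting for memory as well as time:

> *How accurately can self-attention be computed with a given amount of time and memory?*

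**Our contributions.** We answer this question for uniformly random $Q,K,V\in\{\pm1\}^{n\times d}$, with $d=\omega(\log n)$ and $d\le n$. The algorithm has random access to the input, keeps $S$ bits of memory, and writes each output entry once, in any order. We charge only for its $T$ input reads, so our lower bounds apply both to running time and to memory traffic. Error means relative mean squared error, so printing zeros has error $1$.

Two algorithms are familiar in this setting. *Tiling* [6, 7, 8] computes the output in blocks that fit in memory, using about $n^2d^2/S$ reads. *Polynomial attention* [2] stores low-degree moments of the keys and values. Our main result (Theorems 2 and 4) is that one of the two is always optimal.

| Resources | Least possible error, up to $o(1)$ | Attained by |
|---|---|---|
| $TS\gg n^2d^2$ | $0$ | tiling |
| $TS\ll n^2d^2$ | weight of the kernel on the degrees $\ell\ge1$ with $\binom d\ell>\min\{S,\,TS/(nd^2)\}$ | polynomial attention |

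*Table 1: The tradeoff. Resource thresholds are sharp up to $n^{\epsilon}$ for every $\epsilon>0$.*

The result covers softmax with logits of variance $o(\log n)$, and ReLU, sigmoid and polynomial kernels. It has the following consequences.

- **An unconditional quadratic bound.** In a range of temperatures, any nontrivial approximation of softmax attention needs $TS\ge n^{2-o(1)}d^2$ (Theorem 3). With $n^{o(1)}$ memory, the running time must be $n^{2-o(1)}d^2$.
- **The exact error at standard scaling.** The optimal error is a Poisson tail (Corollary 2). For example, let $d=n^{0.1}$ and $S=n^{0.35}$. For every $T$ between $n^{1.16}$ and $n^{1.84}$, it tends to $\Pr[\mathrm{Poisson}(1)\ge4]\approx0.019$. At $T=n^{1.86}$ it tends to $0$.
- **The factor $d^p$ in [2] is necessary.** Below the tiling threshold, recovering degree $p$ takes about $\binom dp$ bits of memory.
- **Indexing the keys does not help.** Allow unlimited time and memory for processing $Q$ and $K$, so that hash tables, clusterings and the attention matrix itself are free. The threshold is still $TS\approx n^2d$.

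These bounds say nothing once $S\ge nd$, when the input fits in memory. We do not settle the complexity of attention with unrestricted memory.

**Techniques.** Following Borodin and Cook [9], we cut a computation into stages that each read a small part of the input. The classical argument shows that a stage cannot guess many outputs exactly. That does not suffice here, since the algorithm needs only a weak correlation with the answer, and it may choose to print the outputs that its reads predict best.

We bound the correlation directly, first for linear maps. The unread bits are handled by Hoeffding's inequality. The read bits are handled by a martingale, and Maurey's sampling argument [10] pays for the adaptive choice of outputs. We then write each degree of attention as an average of maps that are linear in a block of key coordinates. The feature count $\binom d\ell$ enters through the norms of these maps on sparse vectors.

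## 2 Related work

**Conditional hardness.** After [2], Alman and Song [11] located a threshold in the entry size. Further work covers arbitrary temperature [12], every superconstant dimension [13], coarse error [14], and many heads and layers [15]. The last paper also proves bounds for arithmetic circuits. Subquadratic algorithms exist in fixed dimension [12, 16]. The bounds for general machines in this line are conditional and worst-case. Unlike ours, they do not restrict memory.

**Memory and data movement.** Tiled attention is due to Rabe and Staats [6] and Dao et al. [7, 8]. The closest lower bound to ours is by Saha and Ye [17]. They show that its I/O cost is optimal for large caches, among algorithms that compute the entries of $QK^\top$. We assume nothing about what the algorithm computes, and we allow constant error. Their model, however, allows scratch writes to slow memory, which ours counts in $S$. Papp, Sobczyk and Zouzias [18] study the I/O cost of polynomial approximations to attention. Streaming lower bounds [19, 20] are unconditional but do not allow the input to be reread.

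**Time–space tradeoffs and kernels.** Yesha [21] and Abrahamson [22] proved quadratic tradeoffs for exact linear transforms. Lemma 1 is a counterpart for weak approximation. Separating the read from the unread variables is standard in the Fourier analysis of decision trees [23]. Ghorbani et al. [24] showed that kernel regression fits a target degree by degree as samples or features are added. We find a similar staircase in time and memory, for all algorithms.

## 3 Notations and Preliminaries

We write $Q_i$ for row $i$ of $Q$, $\circ$ for the entrywise product, and $z^\alpha=\prod_{l\in\alpha}z_l$ for $\alpha\subseteq[d]$. The matrices $Q,K,V\in\{\pm1\}^{n\times d}$ are independent and uniform, $d\le n$, and $n\to\infty$. All $o(1)$ terms are uniform over algorithms.

For random $n\times d$ matrices, put

$$
\|X\|^2=\frac1{nd}\,\mathbb E\sum_{i,t}X_{it}^2,\qquad
\operatorname{corr}(X,X')=\frac1{nd}\,\mathbb E\,\Big|\sum_{i,t}X_{it}X'_{it}\Big| .
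$$

The *error* of an output $\hat Y$ for a target $Y$ is $\|\hat Y-Y\|^2/\|Y\|^2$. Euclidean and operator norms are written $\|\cdot\|_2$.

### 3.1 Background on Self-Attention

For a kernel $f$, which may depend on $n$, *dot-product attention* is

$$
Y_{it}=\frac1{\sqrt n}\sum_{j=1}^n f\!\left(\frac{\langle Q_i,K_j\rangle}{\sqrt d}\right)V_{jt}.
$$

*Softmax attention* at inverse temperature $\beta$ is $\mathrm{Att}_\beta=\operatorname{softmax}(\beta QK^\top/\sqrt d)\,V$. The standard scaling is $\beta=1$.

Let $F_\ell=\binom d\ell$ and $\chi_\ell(z)=F_\ell^{-1/2}\sum_{|\alpha|=\ell}z^\alpha$. These functions form an orthonormal basis of the symmetric functions on $\{\pm1\}^d$. Hence $f(\sum_l z_l/\sqrt d)=\sum_\ell a_\ell\chi_\ell(z)$, and we scale $f$ so that $\sum_\ell a_\ell^2=1$. Then

$$
Y=\sum_\ell a_\ell Y^{(\ell)},\qquad Y^{(\ell)}_{it}=\frac1{\sqrt n}\sum_j\chi_\ell(Q_i\circ K_j)V_{jt}.
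$$

The $Y^{(\ell)}$ are orthonormal for $\|\cdot\|$. Define

$$
\operatorname{tail}(x)=\sum_{\ell\ge1:\;F_\ell>x}a_\ell^2 .
$$

**Definition 1.** A kernel is *diffuse* if $\sum_{\ell>\ell^*}a_\ell^2=o(1)$ for some $\ell^*=o(\log n)$.

When $d\to\infty$, every fixed nonzero continuous $f$ of at most exponential growth is diffuse. Indeed, $\chi_\ell$ is a polynomial in $\sum_l z_l/\sqrt d$ that converges to the normalized Hermite polynomial. By the central limit theorem, the $a_\ell$ converge to the normalized Hermite coefficients of $f$, whose squares sum to $1$.

### 3.2 The Model of Computation

We use branching programs, the standard general model for time–space tradeoffs [9].

**Definition 2.** A *program with memory $S$* has at most $2^S$ states. In each state it does one of four things: it reads an input bit and branches on it, writes a real number to an output entry, moves silently, or halts. On every input it halts, having written each entry at most once. Unwritten entries are $0$.

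A *$(T,S)$-algorithm* is a distribution over such programs that makes at most $T$ reads in expectation.

A randomized RAM with $S$ bits of workspace and polynomial running time fits this model with $S+O(\log n)$ bits. The extra bits count reads and writes, and the counter selects a fresh segment of the random seed.

We prove the lower bounds in two stronger models.

- A *key-charged* algorithm may choose its program as any function of $Q$ and $V$. Only reads of $K$ count.
- A *value-charged* algorithm may choose its program as any function of $Q$ and $K$. Only reads of $V$ count.

An ordinary algorithm is of both kinds. We always assume $T\ge nd$ and $S\ge1$, and we use two parameters:

$$
\begin{aligned}
&\text{ordinary or key-charged:}&&\Phi=\frac{TS}{n^2d^2},&&\Psi=\min\Big\{S,\frac{TS}{nd^2}\Big\};\\
&\text{value-charged:}&&\Phi=\frac{TS}{n^2d},&&\Psi=S .
\end{aligned}
$$

In both cases $\Psi\le n\Phi$.

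## 4 Hardness of Approximating Self-Attention

### 4.1 Approximating a Linear Map

For $M\in\mathbb R^{m\times N}$, let $g_k(M)$ be the maximum of $\|M^\top\theta\|_2^2$ over all $\theta\in\{0,\pm1\}^m$ with at most $k$ nonzero entries.

**Lemma 1.** *Let the entries of $M$ be at most $\mu$ in absolute value, and let $x\in\{\pm1\}^N$ be uniform. Suppose a program with memory $S$ makes $T$ reads of $x$ in expectation and outputs $\theta\in\{0,\pm1\}^m$. Put $s=\lceil S+\ln 3N\rceil$ and $\rho=1+\ln(2m+1)$. Then for all integers $h,k\ge1$,*

$$
\mathbb E\,|\langle\theta,Mx\rangle|\le4\Big(\frac Th+\frac mk+1\Big)\sqrt{\rho W},\qquad W=s\,g_k(M)+k^2h\mu^2 .
$$

*Proof.* Fix a state. Its *stage* runs the program from that state until it has made $h$ reads or $k$ writes, or has halted. We run the stage on a uniform $x$, whether or not the full computation on $x$ reaches that state. In such a run, we ignore repeated writes to an entry and treat an endless silent loop as halting.

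The stage is a decision tree. Its leaf determines the set $H$ of positions read, with $|H|\le h$, and the vector $\theta'$ written, which has at most $k$ nonzero entries. Split $\langle M^\top\theta',x\rangle$ into the parts outside and inside $H$.

**Unread bits.** Given the leaf, the bits outside $H$ are uniform. By Hoeffding's inequality, their contribution has absolute value at most $\sqrt{2s\,g_k(M)}\le\sqrt{2W}$, except with probability $2e^{-s}$.

**Read bits.** Let $\lambda=k\sqrt{2\rho/W}$. For a fixed $c\in\mathbb R^N$, applying $\cosh y\le e^{y^2/2}$ at each newly read bit gives

$$
\mathbb E\exp\sum_{b\in H}\big(\lambda c_bx_b-\lambda^2c_b^2/2\big)\le1 .
$$

Let $\mathcal Z$ be the set of sums of $s$ vectors from $\{0,\pm e_1,\dots,\pm e_m\}$, so that $|\mathcal Z|\le(2m+1)^s$. By Markov's inequality and a union bound, except with probability $e^{-s}$, every $\zeta\in\mathcal Z$ satisfies

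$$
\sum_{b\in H}(M^\top\zeta)_b\,x_b\le\frac\lambda2\sum_{b\in H}(M^\top\zeta)_b^2+\frac{s\rho}{\lambda}. \tag{1}
$$

Fix an $x$ for which this holds. This also fixes $H$ and $\theta'$. Let $\xi$ equal $\theta'_ae_a$ with probability $1/k$ for each $a$ in the support of $\theta'$, and $0$ otherwise. Let $\zeta$ be a sum of $s$ independent copies of $\xi$. Then $\mathbb E\zeta=(s/k)\theta'$. Splitting the second moment into squared mean and variance gives

$$
\mathbb E\sum_{b\in H}(M^\top\zeta)_b^2\le\frac{s^2}{k^2}\,g_k(M)+sh\mu^2=\frac{sW}{k^2}.
$$

Average (1) over $\zeta$ and multiply by $k/s$:

$$
\sum_{b\in H}(M^\top\theta')_b\,x_b\le\frac{\lambda W}{2k}+\frac{k\rho}{\lambda}=\sqrt{2\rho W}.
$$

The same argument applies to $-\theta'$.

**Summing the stages.** We have shown that $|\langle\theta',Mx\rangle|\le3\sqrt{\rho W}$, except with probability $3e^{-s}$. So the bound holds for all $2^S$ starting states at once, except with probability $1/N$.

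The actual computation splits into stages whose outputs sum to $\theta$. Their expected number is at most $T/h+m/k+1$. On the exceptional event we use $|\langle\theta,Mx\rangle|\le mN\mu$, which adds at most $m\mu\le(m/k)\sqrt W$ to the expectation. ∎

### 4.2 Linear Gadgets

Fix a degree $\ell$ with $1\le\ell\le\min\{\ln n,\,d/2\}$, and put

$$
\Lambda=(150\ln n/\ell)^{\ell/2}.
$$

This quantity increases with $\ell$ in the stated range. It is polylogarithmic for fixed $\ell$, and it is $n^{o(1)}$ for $\ell=o(\log n)$. Since $\Lambda^2\ge\ln n$ and $\Lambda\ge12^\ell$, a factor $\Lambda^{O(1)}$ absorbs constants, powers of $\ln n$, and $2^{O(\ell)}$.

**Key gadget.** Let $D=\lfloor d/(2\ell)\rfloor\ge d/(4\ell)$. For $L\subseteq[d]$ of size $D$, let $\mathcal A_L$ be the family of $\ell$-sets that meet $L$ in exactly one element. The ratio $\pi=|\mathcal A_L|/F_\ell$ does not depend on $L$. It equals the probability that a fixed $\ell$-set meets a random $L$ exactly once, so

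$$
\pi\ge\frac{\ell D}{d}\Big(1-\frac{(\ell-1)D}{d}\Big)\ge\frac18 .
$$

Define $Y^L$ like $Y^{(\ell)}$, with $\chi_\ell$ replaced by $|\mathcal A_L|^{-1/2}\sum_{\alpha\in\mathcal A_L}z^\alpha$. Then $\|Y^L\|=1$, and averaging over $L$ gives

$$
Y^{(\ell)}=\pi^{-1/2}\,\mathbb E_L\,Y^L. \tag{2}
$$

Freeze $Q$, $V$ and the columns of $K$ outside $L$. The remaining bits are $x=(K_{jl})_{j\in[n],\,l\in L}$, and $Y^L=Mx$, where

$$
M_{(i,t),(j,l)}=\frac{Q_{il}B_{ij}V_{jt}}{\sqrt{nD}},\qquad
B_{ij}=\binom{d-D}{\ell-1}^{-1/2}\sum_{\substack{\alpha\subseteq[d]\setminus L\\|\alpha|=\ell-1}}(Q_i\circ K_j)^\alpha .
$$

The matrix $M$ depends only on frozen variables. It has $m=nd$ rows and $N=nD$ columns.

**Value gadget.** Freeze everything except column $t$ of $V$, which we call $x$. Column $t$ of $Y^{(\ell)}$ is $Mx$, where $M_{ij}=B_{ij}/\sqrt n$ and $B_{ij}=\chi_\ell(Q_i\circ K_j)$. Here $m=N=n$.

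**Lemma 2.** *For either gadget, with probability $1-O(n^{-2})$ over the frozen variables, all entries of $M$ are at most $\Lambda/\sqrt N$ in absolute value, and*

$$
g_k(M)\le\Lambda^{O(1)}\,k\Big(1+\frac{\min\{k,n\}}{F_\ell}\Big)\qquad\text{for all }k\ge1 .
$$

The proof is in Appendix A.

### 4.3 Hardness of Dot-Product Self-Attention

We first treat a single degree.

**Theorem 1.** *Let $1\le\ell\le\min\{\ln n,\,d/2\}$. The output $\hat Y$ of any key-charged or value-charged $(T,S)$-algorithm satisfies*

$$
\operatorname{corr}(\hat Y,Y^{(\ell)})\le\Lambda^{O(1)}\Big(\Phi+\frac{\Psi}{F_\ell}\Big)^{1/12}\|\hat Y\| .
$$

*Proof.* Put $\Gamma=\Phi+\Psi/F_\ell$. By Cauchy–Schwarz we may assume $\Gamma\le1$.

**Outputs in $\{0,\pm1\}$.** We claim that such an output $\theta$ satisfies

$$
\operatorname{corr}(\theta,Y^{(\ell)})\le\Lambda^{O(1)}\Gamma^{1/4}. \tag{3}
$$

In the key-charged case, (2) reduces this to the same bound for each $Y^L$. We use the key gadget and set $T'=T$. In the value-charged case, we apply the value gadget to each column, average over the columns, and set $T'=T/d$.

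In both cases, $T'$ bounds the average number of reads of $x$, and

$$
T'\ge m,\qquad N\ge\frac m{4\ell},\qquad \Phi=\frac{T'S}{m^2}\ge\frac1m .
$$

Choose

$$
\eta=\sqrt\Gamma,\qquad h=\lceil\eta m\rceil,\qquad k=\lceil\eta m^2/T'\rceil .
$$

Since $\eta\ge\Phi$, both numbers being rounded are at least $1$, so rounding at most doubles them. Also $k\le m$. Therefore $T'/h+m/k+1\le4m/k$.

Fix the frozen variables and the algorithm's random choice of program. Writes to entries outside the gadget become silent moves. Where Lemma 2 holds, apply Lemma 1 with $\mu=\Lambda/\sqrt N$. We have

$$
\frac W{k^2}\le\Lambda^{O(1)}\Big(\frac Sk+\frac{S\min\{k,n\}}{kF_\ell}+\eta\Big).
$$

The first term in parentheses is at most $\Phi/\eta$. The second is at most $S/F_\ell$. In the key-charged case it is also at most $Sn/(kF_\ell)\le TS/(\eta nd^2F_\ell)$. So in both cases the second term is at most $\Psi/(\eta F_\ell)$, and

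$$
W/k^2\le\Lambda^{O(1)}(\Gamma/\eta+\eta)=\Lambda^{O(1)}\sqrt\Gamma .
$$

The bound of Lemma 1 is affine in the expected number of reads, so we may average it over everything we fixed. After division by $m$, it contributes $\Lambda^{O(1)}\Gamma^{1/4}$. The event that Lemma 2 fails contributes $O(1/n)$, by Cauchy–Schwarz. This is $O(\Gamma^{1/4})$ because $\Gamma\ge n^{-2}$. This proves (3).

**Real outputs.** Scale so that $\|\hat Y\|=1$. Entrywise,

$$
\hat Y=\int_0^\infty\theta^r\,dr,\qquad \theta^r=\operatorname{sign}(\hat Y)\,\mathbf 1[|\hat Y|>r].
$$

Each $\theta^r$ is the output of an algorithm with the same resources, so it satisfies (3).

The expected fraction of nonzero entries of $\theta^r$ is at most $r^{-2}$. Given $Q$, each entry of $Y^{(\ell)}$ is a polynomial of degree $\ell+1$ with second moment $1$. Its $L^4$ norm is therefore at most $3^{(\ell+1)/2}\le\Lambda$, by Fact 1 in Appendix A. Hölder's inequality gives $\operatorname{corr}(\theta^r,Y^{(\ell)})\le\Lambda r^{-3/2}$.

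Integrate, using (3) for $r\le\Gamma^{-1/6}$ and the last bound for larger $r$. Both parts are at most $\Lambda^{O(1)}\Gamma^{1/12}$. ∎

**Theorem 2.** *Let $d=\omega(\log n)$, let the kernel be diffuse, and fix $\epsilon>0$. Every key-charged or value-charged algorithm with $\Phi\le n^{-\epsilon}$ has error at least*

$$
\operatorname{tail}(n^{\epsilon}\Psi)-o(1).
$$

*Proof.* We may assume $\|\hat Y\|\le2$, since otherwise the error exceeds $1$. Let

$$
\mathcal L=\{1\le\ell\le\ell^*:F_\ell>n^\epsilon\Psi\},
$$

and let $c_\ell$ be the coefficient of $\hat Y$ along $Y^{(\ell)}$. Theorem 1 gives $|c_\ell|\le n^{-\epsilon/12+o(1)}$ for all $\ell\in\mathcal L$. By Bessel's inequality and Definition 1,

$$
\|\hat Y-Y\|^2\ge\sum_{\ell\in\mathcal L}(a_\ell-c_\ell)^2\ge\sum_{\ell\in\mathcal L}a_\ell^2-2\sum_{\ell\in\mathcal L}|c_\ell|\ge\operatorname{tail}(n^\epsilon\Psi)-o(1).\qquad∎
$$

### 4.4 Hardness of Softmax Self-Attention

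On our inputs the softmax denominator is nearly constant. The next lemma, proved in Appendix B, makes this precise.

**Lemma 3.** *Let $d=\omega(\log n)$ and $0<\beta=o(\sqrt{\log n})$. Put $\vartheta=\tanh(\beta/\sqrt d)$ and $c_\beta=(1+\vartheta^2)^{d/2}$. Let $Y$ be dot-product attention with kernel proportional to $e^{\beta x}$.*

1. *The weights $a_\ell^2$ form the distribution $\mathrm{Binomial}\big(d,\vartheta^2/(1+\vartheta^2)\big)$, whose mean is $(1+o(1))\beta^2$. The kernel is diffuse.*
2. *The matrix $\tilde Y=\sqrt n\,\mathrm{Att}_\beta/c_\beta$ satisfies $\|\tilde Y-Y\|=o(1)$.*
3. *The entries of $Y$ have a common law, which converges to $N(0,1)$.*

By part 2, Theorem 2 also holds for $\mathrm{Att}_\beta$, with these binomial weights. So does Theorem 4 below.

Now consider the range

$$
d=\omega(\log n),\qquad\beta\to\infty,\qquad\frac{2\ln n}{\ln(d/\ln n)}\le\beta^2=o(\log n). \tag{4}
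$$

Such a $\beta$ exists for every $d=\omega(\log n)$. If $d=n^{\Omega(1)}$, then $\beta$ may grow arbitrarily slowly.

**Theorem 3.** *Assume (4) and fix $\epsilon>0$. Consider a key-charged algorithm with $TS\le n^{2-\epsilon}d^2$, or a value-charged algorithm with $TS\le n^{2-\epsilon}d$.*

1. *Its error is at least $1-o(1)$, both for $\mathrm{Att}_\beta$ and for the exponential kernel without normalization.*
2. *The probability that it approximates every entry of $\mathrm{Att}_\beta$ to a relative error less than $1$ is $o(1)$.*
3. *The probability that it approximates every entry of $\mathrm{Att}_\beta$ to additive error $n^{-1/2}$ is $o(1)$.*

*Proof.* We have $\Phi\le n^{-\epsilon}$, and hence $n^\epsilon\Psi\le n$. By Lemma 3 and Chebyshev's inequality, all but $o(1)$ of the weight lies on degrees $\beta^2/2<\ell\le\ell^*$. For these degrees, (4) gives

$$
F_\ell\ge(d/\ell)^\ell\ge(d/\ln n)^\ell>n .
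$$

Thus $\operatorname{tail}(n^\epsilon\Psi)=1-o(1)$, and part 1 follows from Theorem 2.

For the other parts, let $\theta=\operatorname{sign}(\hat Y)$, and take $\mathcal L$ as in the proof of Theorem 2. By Theorem 1 and Lemma 3,

$$
\operatorname{corr}(\theta,\tilde Y)\le\sum_{\ell\in\mathcal L}\operatorname{corr}(\theta,Y^{(\ell)})+\Big(\sum_{\ell\notin\mathcal L}a_\ell^2\Big)^{1/2}+\|\tilde Y-Y\|=o(1).
$$

Let $\mathcal E$ be the event in part 2 or part 3. On $\mathcal E$, every entry satisfies $\theta_{it}\tilde Y_{it}\ge|\tilde Y_{it}|-2/c_\beta$. Since $c_\beta\to\infty$, the average over $i,t$ of $\mathbb E[\mathbf 1_{\mathcal E}|Y_{it}|]$ is $o(1)$.

For fixed $\delta>0$, Lemma 3 gives $\Pr[|Y_{it}|<\delta]\le\delta+o(1)$. So the same average is at least $\delta(\Pr[\mathcal E]-\delta-o(1))$. Hence $\Pr[\mathcal E]\le\delta+o(1)$ for every $\delta>0$. ∎

### 4.5 Hardness of $\ell_2$, Multi-Head and Sliding Window Self-Attention

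On sign vectors, $\|Q_i-K_j\|_2^2=2d-2\langle Q_i,K_j\rangle$. The RBF kernel of $\ell_2$-attention is therefore a multiple of an exponential kernel, and the results above apply to it. The other mechanisms studied in [2] are covered by the following corollary, proved in Appendix C.

**Corollary 1.** *Fix $\epsilon>0$. A key-charged algorithm has error at least $1-o(1)$ in each of the following cases.*

1. *It computes $H$ softmax heads on independent inputs satisfying (4), with $T\ge Hnd$ and $TS\le Hn^{2-\epsilon}d^2$.*
2. *It computes exponential dot-product attention restricted to $|i-j|\le w/2$, with $TS\le nw^{1-\epsilon}d^2$. Here $w\to\infty$, $d^2\le w\le n$, and (4) holds with $w$ in place of $n$.*

## 5 Tiling and Polynomial Approximations Are Optimal

The two algorithms below are those of [6, 7, 8] and [2], arranged to fit in memory $S$. The second truncates the orthogonal expansion of the kernel instead of its Taylor series.

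**Theorem 4.** *Let $d=\omega(\log n)$, let the kernel be diffuse, and fix $\epsilon>0$. Suppose $S\ge n^\epsilon$ and $T\ge4nd$. In the ordinary model, and also in the value-charged model:*

1. *If $\Phi\ge n^\epsilon$, some deterministic $(T,S)$-algorithm has error $o(1)$.*
2. *Some deterministic $(T,S)$-algorithm has error at most $\operatorname{tail}(n^{-\epsilon}\Psi)+o(1)$.*

*Proof.* **Tiling.** We output $\sum_{\ell\le\ell^*}a_\ell Y^{(\ell)}$, which has error $o(1)$. Entry $(i,t)$ is determined by the integers

$$
\sum_j\sqrt{F_\ell}\,\chi_\ell(Q_i\circ K_j)V_{jt},\qquad\ell\le\ell^* .
$$

Together they take $O(\log^3n)$ bits, and each summand depends only on $\langle Q_i,K_j\rangle$ and $V_{jt}$. So we can accumulate a tile of $u=\Theta(S/\log^3n)$ entries in one pass over $j$.

If $u<d$, a tile consists of $u$ entries of one row, and we reread its query for each $j$. If $u\ge d$, a tile consists of $\lfloor u/d\rfloor$ full rows, and we store their queries. Each tile takes at most $3nd$ reads, and there are at most $1+2nd/u$ tiles. The total is

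$$
3nd+O(n^2d^2\log^3n/S)\le T .
$$

In the value-charged model, a tile consists of up to $u$ entries of one column and costs $n$ reads. The total is at most $nd+n^2d/u\le T$.

**Polynomial attention.** Let $p$ be the largest degree in $[1,\ell^*]$ with $F_p\le n^{-\epsilon}\Psi$, or $0$ if there is none. We output $\sum_{\ell\le p}a_\ell Y^{(\ell)}$, which has the stated error. Its entry $(i,t)$ is

$$
\frac1{\sqrt n}\sum_{|\alpha|\le p}\frac{a_{|\alpha|}}{\sqrt{F_{|\alpha|}}}\,Q_i^\alpha\,U_{\alpha t},\qquad U_{\alpha t}=\sum_jK_j^\alpha V_{jt}.
$$

If $p=0$, it suffices to sum each column of $V$.

Otherwise $d\le F_p\le n^{-\epsilon}S$, so a key or a query fits in memory. The moments $U_{\alpha t}$ of one column take $O(F_p\log^2n)$ bits. We handle $\Theta(S/(F_p\log^2n))$ columns at a time: one pass over $K$ and $V$ accumulates their moments, and one pass over $Q$ writes their outputs. The number of reads is at most

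$$
3nd+O(nd^2F_p\log^2n/S)\le T .
$$

In the value-charged model, each entry of $V$ is read only once. ∎

When $S\le d$, tiling performs $n^{o(1)}$ arithmetic operations per read. In the setting of Theorem 3, it is then optimal in running time as well as in reads.

**Corollary 2.** *Fix $\beta>0$, $0<\gamma\le1$, $\sigma>0$ and $\tau>1+\gamma$. Let $d=\lceil n^\gamma\rceil$, $S=n^\sigma$ and $T=n^\tau$, and put*

$$
x=\frac{\min\{\sigma,\ \tau+\sigma-1-2\gamma\}}{\gamma}.
$$

*Suppose $x$ is not a positive integer. The least error of a $(T,S)$-algorithm for $\mathrm{Att}_\beta$ converges to*

$$
\begin{cases}
0&\text{if }\tau+\sigma>2+2\gamma,\\[2pt]
\Pr\big[\mathrm{Poisson}(\beta^2)>\max\{x,0\}\big]&\text{if }\tau+\sigma<2+2\gamma.
\end{cases}
$$

*Proof.* The binomial weights of Lemma 3 converge to $\mathrm{Poisson}(\beta^2)$. We have $\Psi=\Theta(n^{\gamma x})$, and $F_\ell=\Theta(n^{\gamma\ell})$ for each fixed $\ell$. Apply Theorems 2 and 4 with a sufficiently small $\epsilon$. ∎

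## 6 Conclusions

For algorithms with bounded memory, these results address the three directions left open in [2]. Attention is hard on random inputs, randomization does not help, and the range between polynomial and exponential kernels is governed by the feature counts $\binom d\ell$. An optimal algorithm either pays for tiling or keeps as many degrees as its resources allow.

Our method does not reach memory $S\ge nd$, where the program can store its input. Nor does a time–space tradeoff imply hardness there: the Fourier transform has one [21] and is computable in near-linear time. Within the bounded-memory model, it remains open to find the tradeoff for $\beta=\Omega(\sqrt{\log n})$, and for token-by-token decoding, where queries cannot be batched.

## Appendix

### A Proof of the Gadget Bounds

We use two standard inequalities.

**Fact 1** (hypercontractivity [23, Theorem 9.21]). *A polynomial $g$ of degree at most $\ell$ in independent uniform signs satisfies $\|g\|_{L^r}\le(r-1)^{\ell/2}\|g\|_{L^2}$ for all $r\ge2$.*

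Take $r=20\ln n/\ell$, so that $\Lambda\ge e^\ell r^{\ell/2}$. Markov's inequality then gives

$$
\Pr\big[\,|g|>\Lambda\|g\|_{L^2}\big]\le e^{-\ell r}=n^{-20}. \tag{5}
$$

**Fact 2** (matrix Chernoff [25, Theorem 1.1]). *Let $X_j$ be independent positive semidefinite $m\times m$ matrices with $\|X_j\|_2\le R$ and $\|\sum_j\mathbb EX_j\|_2\le\nu$. Then $\Pr[\|\sum_jX_j\|_2\ge y]\le m(e\nu/y)^{y/R}$ for $y\ge\nu$.*

In particular, if $m\le n^2$, then $\|\sum_jX_j\|_2\le8\nu+4R\ln n$, except with probability $n^{-2}$.

We also need a bound on sparse sums of independent vectors. Bounds of this form are familiar from covariance estimation [26]. The version we need has a short proof.

**Lemma 4.** *Let $\phi_1,\dots,\phi_n$ be independent random unit vectors. Suppose $\Pr[|\langle\phi_i,z\rangle|>\kappa\|z\|_2]\le n^{-20}$ for all $i$ and all fixed $z$. With probability $1-O(n^{-4})$, for every $k$ and every $\theta\in\{0,\pm1\}^n$ with $k$ nonzero entries,*

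$$
\Big\|\sum_i\theta_i\phi_i\Big\|_2\le2\sqrt k+3\kappa k .
$$

*Proof.* Fix $\theta$ and scan its support in order, starting with $z=0$. *Accept* $i$ if $|\langle\phi_i,z\rangle|\le\kappa\|z\|_2$, and in that case add $\theta_i\phi_i$ to $z$. Otherwise *reject* $i$.

Let $R$ be the largest value of $\|z\|_2$ during the scan. Each acceptance raises $\|z\|_2^2$ by at most $1+2\kappa R$. Hence $R^2\le k+2\kappa kR$, and so $R\le\sqrt k+2\kappa k$.

Given the earlier steps, each index is rejected with probability at most $n^{-20}$. So more than $k/4$ indices are rejected with probability at most $2^kn^{-5k}$. There are at most $(2n)^k$ choices of $\theta$. Summing over $k\ge1$, with probability $1-O(n^{-4})$, no $\theta$ has more than a quarter of its support rejected.

On this event we induct on $k$, applying the claim to the rejected part of $\theta$. The norm is at most

$$
\sqrt k+2\kappa k+2\sqrt{k/4}+3\kappa k/4\le2\sqrt k+3\kappa k.\qquad∎
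$$

**Proof of Lemma 2.** Given $Q$, each $B_{ij}$ has degree at most $\ell$ and second moment $1$. By (5), all $|B_{ij}|\le\Lambda$, except with probability $n^{-18}$. This gives the bound on the entries of $M$.

**Feature vectors.** Let $\mathcal A=\mathcal A_L$ for the key gadget, and let $\mathcal A$ be the family of all $\ell$-sets for the value gadget. In both cases $|\mathcal A|\ge F_\ell/8$. Put

$$
\phi_i=|\mathcal A|^{-1/2}(Q_i^\alpha)_{\alpha\in\mathcal A},\qquad G_{ii'}=\langle\phi_i,\phi_{i'}\rangle .
$$

The $\phi_i$ are independent unit vectors. For fixed $z$, the polynomial $\langle\phi_i,z\rangle$ has degree $\ell$ and $L^2$ norm $\|z\|_2/\sqrt{|\mathcal A|}$. By (5), Lemma 4 applies with $\kappa=\Lambda\sqrt{8/F_\ell}$.

For the key gadget, let $Q_L$ consist of the columns of $Q$ in $L$. The matrix $Q_L^\top Q_L$ has mean $nI$ and is a sum of $n$ independent positive semidefinite matrices of norm $D\le n$. By Fact 2, $\|Q_L\|_2^2=O(n\log n)$, except with probability $n^{-2}$. Fix a $Q$ that satisfies this bound and the conclusion of Lemma 4.

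**Comparing $MM^\top$ with its mean.** Let $M_j$ consist of the columns of $M$ that belong to token $j$. The $M_j$ are independent given $Q$. By orthogonality of the monomials,

$$
P:=\sum_j\mathbb E\,M_jM_j^\top=\begin{cases}G\otimes I_d&\text{for the key gadget},\\ G&\text{for the value gadget}.\end{cases}
$$

Suppose $\max_i|B_{ij}|\le\Lambda$. For the value gadget, $\|M_j\|_2^2\le\Lambda^2$. For the key gadget, viewing $V_j$ as a column vector,

$$
M_j=\frac{\big(\operatorname{diag}(B_{1j},\dots,B_{nj})\,Q_L\big)\otimes V_j}{\sqrt{nD}},\qquad
\|M_j\|_2^2\le\frac{\Lambda^2\|Q_L\|_2^2\,d}{nD}=\Lambda^{O(1)} .
$$

Apply Fact 2, with $\nu=1$ and $R=\Lambda^{O(1)}$, to

$$
X_j=\mathbf 1\big[\max_i|B_{ij}|\le\Lambda\big]\,(I+P)^{-1/2}M_jM_j^\top(I+P)^{-1/2}.
$$

With overall probability $1-O(n^{-2})$, all the indicators equal $1$ and $MM^\top\preceq\Lambda^{O(1)}(I+P)$.

**Sparse vectors.** Let $\theta$ have entries in $\{0,\pm1\}$, with $k_t\le n$ nonzero entries in output column $t$ and $\sum_tk_t\le k$. The value gadget has only one output column. By Lemma 4,

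$$
\theta^\top(I+P)\theta\le k+\sum_t\big(2\sqrt{k_t}+3\kappa k_t\big)^2\le9k+18\kappa^2k\min\{k,n\}.
$$

Substituting $\kappa^2=8\Lambda^2/F_\ell$ gives the bound on $g_k(M)$. ∎

### B Proof of Lemma 3

Put $u=\beta/\sqrt d=o(1)$ and

$$
A_{ij}=\frac{e^{u\langle Q_i,K_j\rangle}}{\cosh^du}=\prod_{l=1}^d(1+\vartheta Q_{il}K_{jl})=\sum_\ell\vartheta^\ell\sqrt{F_\ell}\,\chi_\ell(Q_i\circ K_j).
$$

Then $\mathbb EA_{ij}=1$, $\mathbb EA_{ij}^2=c_\beta^2\ge1$, and $Y=AV/(c_\beta\sqrt n)$. For fixed $i$, the $A_{ij}$ are independent and identically distributed. Their fourth moment is

$$
\nu\le\cosh^d(4u)\le e^{8\beta^2}=n^{o(1)} .
$$

**Part 1.** The expansion gives $a_\ell^2=F_\ell\vartheta^{2\ell}/(1+\vartheta^2)^d$, which is the stated binomial law. Its mean is $(1+o(1))\beta^2$ because $u=o(1)$. Markov's inequality with $\ell^*=\lceil(1+\beta)\sqrt{\ln n}\rceil$ shows that the kernel is diffuse.

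**Part 2.** Fix $i$. Put $Z=\frac1n\sum_jA_{ij}$ and $p_j=A_{ij}/(nZ)$. Then $Y_{it}=Z\tilde Y_{it}$. Averaging over $V$ gives

$$
\|\tilde Y-Y\|^2=\frac n{c_\beta^2}\,\mathbb E\Big[(1-Z)^2\sum_jp_j^2\Big].
$$

Independence gives $\mathbb E(1-Z)^4=O(\nu/n^2)$. So the event $Z<1/2$ has probability $O(\nu/n^2)$, and on it the bracket is at most $1$.

When $Z\ge1/2$, we have $\sum_jp_j^2\le4n^{-2}\sum_jA_{ij}^2$. By Cauchy–Schwarz, $\mathbb E[(1-Z)^2A_{ij}^2]=O(\nu/n)$. This case therefore also contributes $O(\nu/n^2)$ to the expectation. Hence $\|\tilde Y-Y\|^2=O(\nu/n)=o(1)$.

**Part 3.** Each $Y_{it}$ is $n^{-1/2}$ times a sum of $n$ independent copies of one variable, which has mean $0$, variance $1$ and fourth moment at most $\nu=o(n)$. Lyapunov's central limit theorem applies. ∎

### C Proof of Corollary 1

**Multi-head attention.** For head $r$, let $T_r$ be the larger of $nd$ and the expected number of reads of its keys. Then $\sum_rT_r\le2T$. By Markov's inequality, all but an $o(1)$ fraction of the heads satisfy $T_rS\le n^{2-\epsilon/2}d^2$.

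For such a head, treat the inputs of the other heads as part of the random seed. Theorem 3 shows that its error is at least $1-o(1)$. All heads have targets of the same norm, so the total error is the average of their errors.

**Sliding windows.** We may take $\epsilon<1$. Fix a constant $R\ge10$ and put $w'=\lfloor w/R\rfloor$. Cut $[n]$ into intervals of length $w'$, dropping the remainder. Call a pair $(I,J)$ of intervals *inner* if $I\times J$ lies in the band $|i-j|\le w/2$. The inner pairs cover all but an $O(1/R)$ fraction of the band, and each interval occurs in $O(R)$ of them.

Let $Y$ be the windowed output, and let $Y^{IJ}$ be the contribution of $I\times J$ to it. Distinct pairs $(i,j)$ contribute orthogonal terms of equal norm. Hence

$$
\Big\|Y-\sum_{\text{inner}}Y^{IJ}\Big\|=O(R^{-1/2})\,\|Y\| .
$$

Let $T_J$ be the larger of $w'd$ and the expected number of reads of the keys in $J$. Then $\sum_JT_J\le2T$. By Markov's inequality, all but an $o(1)$ fraction of the intervals satisfy $T_JS\le(w')^{2-\epsilon/2}d^2$.

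Take an inner pair with such a $J$, and treat all inputs other than $Q_I,K_J,V_J$ as part of the seed. The rows $\hat Y_I$ are then the output of an algorithm for an instance of length $w'$, and this instance satisfies (4). Theorem 3 applies to every rescaling of $\hat Y_I$. So the cosine $\delta_{IJ}$ between $\hat Y_I$ and $Y^{IJ}$, in the inner product of $\|\cdot\|$, is $o(1)$. For the remaining pairs we use $|\delta_{IJ}|\le1$. By Cauchy–Schwarz,

$$
\sum_{\text{inner}}|\delta_{IJ}|\,\|\hat Y_I\|\,\|Y^{IJ}\|\le O(\sqrt R)\,\|\hat Y\|\Big(\sum_{\text{inner}}\delta_{IJ}^2\|Y^{IJ}\|^2\Big)^{1/2}=o(1)\,\|\hat Y\|\,\|Y\| .
$$

The cosine between $\hat Y$ and $Y$ is therefore $O(R^{-1/2})+o(1)$ in absolute value, so the error is at least $1-O(1/R)-o(1)$. Since $R$ was arbitrary, the claim follows. ∎
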